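\documentclass[conference]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^{\top}}

\begin{document}

\title{A Sharp Stability Threshold for Client-Edge-Cloud Federated Learning on Quadratic Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hierarchical federated averaging (HierFAVG) inserts edge aggregations between cloud aggregations, and existing bounds suggest that this can only help. We determine how far that holds on individual problems, for quadratic client losses that need not be convex, full gradients, a constant step size at most the inverse smoothness constant, and $L\ge2$ equally weighted edge servers. Let $\theta_L=\frac{1}{\ln(L-1)}-\frac{1}{L-2}$, with $\theta_2=\frac12$. If two-layer federated averaging converges with period $\kappa$, then every HierFAVG schedule with cloud period at most $\theta_L\kappa$ converges, at least as fast per local update. The constant is optimal for every $L$. Above it, some schedule diverges on a problem in which all edges have the same strongly convex loss. One extra edge aggregation, placed midway, never worsens the rate. With three or more edge rounds per cloud round, HierFAVG can need $\Omega(\log L)$ times as many cloud rounds as the two-layer system, even after tuning. Finally, when $L$ is unrestricted, we characterize all finite patterns of convergence and divergence that arise from dividing one cloud period into different numbers of edge rounds.
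\end{abstract}

\section{Introduction}
In Federated Learning (FL), clients train a shared model while keeping their data. The standard algorithm, Federated Averaging (FAVG) \cite{mcmahan}, averages the clients' models at one server after every $\kappa$ gradient steps. Since a distant server is slow to reach, Liu, Zhang, Song and Letaief \cite{liu} proposed a client-edge-cloud system. In their HierFAVG algorithm, each of $L$ edge servers averages its own clients every $\kappa_1$ steps, and the cloud averages the edges every $\kappa_1\kappa_2$ steps.

Two design guidelines are drawn from the upper bounds in \cite{liu}. The first is that, for a fixed cloud period $\kappa_1\kappa_2$, more edge aggregation speeds up training. The second is that a large $\kappa_2$ does little harm when the edges hold identically distributed data (edge-IID).

Later analyses sharpened the bounds and covered stochastic gradients \cite{castiglia,wang,liuq}. The closest to this paper is that of Wang et al.\ \cite{wang}. For non-convex losses, random grouping and small step sizes, they proved a \emph{sandwich} property: their upper bound for the hierarchical algorithm lies between their bounds for FAVG with periods $\kappa_1$ and $\kappa_1\kappa_2$. The bound in \cite{liuq} can favor less edge aggregation, but only when uploads are coarsely quantized. These results compare guarantees, and they do not order the algorithms on a given problem. Lower bounds \cite{woodworth,glasgow,patel} and exact analyses of quadratics \cite{charles,mwang} are available for the two-layer system with convex clients. We know of no published result that gives the sharp instance-wise form of the sandwich.

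This leaves some basic questions. Suppose that a cloud-based system converges and edge servers are added to it. Does it still converge? If not, how much more often must the cloud aggregate? Do edge-IID data remove the risk? We answer these questions for quadratic losses, which also govern the local behavior of smooth losses at a stationary point shared by the clients.

Let $r$ denote the contraction factor per local update, so that a smaller $r$ is better. For equally weighted edges we prove
\begin{equation}\label{eq:sandwich}
r_{\rm FAVG}(\kappa_1)\le r_{\rm Hier}(\kappa_1,\kappa_2)\le r_{\rm FAVG}\big(\lceil\kappa_1\kappa_2/\theta_L\rceil\big),
\end{equation}
where
\begin{equation}\label{eq:theta}
\theta_2=\frac12,\qquad \theta_L=\frac1{\ln(L-1)}-\frac1{L-2}\quad(L\ge3).
\end{equation}
For example, $\theta_5\approx0.388$ and $\theta_{100}\approx0.207$. No larger constant works for all schedules, whatever the value of $L$. Beyond $\theta_L$, HierFAVG can diverge on an edge-IID problem on which FAVG converges. We then show that tuning does not avoid a logarithmic loss in cloud rounds once $\kappa_2\ge3$, and we classify the sets of values of $\kappa_2$ that can be stable at a fixed cloud period. A numerical example exhibits the divergence with the system size and schedules used in \cite{liu}.

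The effect arises because $x\mapsto x^q$ is not operator convex for $q>2$ \cite{bhatia}. Converse forms of the operator Jensen inequality are studied in \cite{hansen}, and $2\times2$ counterexamples to matrix power mean inequalities are given in \cite{audenaert}. Our examples also start from $2\times2$ matrices. The threshold \eqref{eq:theta} comes from an inequality for $L$ matrices of which only the average is controlled (Lemma~\ref{lem:key}).

\section{Federated Learning Systems}
In this section, we specify the losses and write both algorithms as linear recursions.

\subsection{Learning Problem}
There are $L\ge2$ edge servers with disjoint finite client sets $\mathcal C^\ell$ and equal amounts of data. Client $i\in\mathcal C^\ell$ has weight $p_i>0$ within its edge, and $\sum_{i\in\mathcal C^\ell}p_i=1$. Its loss is
\[
F_i(w)=\tfrac12w\T H_iw-b_i\T w,\qquad w\in\R^d,
\]
where $H_i$ is symmetric, possibly indefinite, and has spectral norm $\|H_i\|\le\beta$. The edge losses and the global loss are
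\[
F^\ell=\sum_{i\in\mathcal C^\ell}p_iF_i,\qquad F=\frac1L\sum_{\ell=1}^LF^\ell .
\]
A problem is \emph{edge-IID} if $F^1=\dots=F^L$. The edge-cloud divergence $\Delta$ of \cite{liu} is then zero.

All clients take full gradient steps of a constant size $0<\eta\le1/\beta$. The linear part of one step is
\[
A_i=I-\eta H_i\succeq0 .
\]

\subsection{Two-Layer FL}
In FAVG with period $\kappa$, every client takes $\kappa$ steps from the cloud model, and the cloud averages the results. As is well known \cite{charles}, one round is an affine map. Its linear part is
\[
\frac1L\sum_{\ell=1}^LS_\ell,\qquad S_\ell=\sum_{i\in\mathcal C^\ell}p_iA_i^{\kappa}.
\]

\subsection{Client-Edge-Cloud Hierarchical FL}
An edge round of HierFAVG consists of $\kappa_1$ steps on each client, followed by weighted averaging within each edge. A cloud round consists of $\kappa_2$ edge rounds, followed by averaging over the edges. It is an affine map with linear part
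\[
P(\kappa_1,\kappa_2)=\frac1L\sum_{\ell=1}^LM_\ell^{\kappa_2},\qquad M_\ell=\sum_{i\in\mathcal C^\ell}p_iA_i^{\kappa_1}.
\]
FAVG is the case $(\kappa_1,\kappa_2)=(\kappa,1)$.

\section{Stability Analysis of HierFAVG}
In this section, we prove \eqref{eq:sandwich}, show that its constant is optimal, and examine the choice of $\kappa_2$.

\subsection{Definitions}
\begin{definition}[Rate and cloud cost]
Let $\rho(\kappa_1,\kappa_2)=\|P(\kappa_1,\kappa_2)\|$. The \emph{rate} and the \emph{cloud cost} of a schedule are
\[
r(\kappa_1,\kappa_2)=\rho^{1/(\kappa_1\kappa_2)},\qquad B(\kappa_1,\kappa_2)=\frac1{\ln(1/\rho)},
\]
with $B=\infty$ if $\rho\ge1$. For FAVG we write $r(\kappa)=r(\kappa,1)$. A schedule \emph{converges} if $\rho<1$ and \emph{diverges} if $\rho>1$.
\end{definition}

The matrix $P$ is positive semidefinite. If $\rho<1$, the cloud model tends to a unique fixed point, and from the worst starting point it takes $B\ln(1/\varepsilon)$ rounds, up to rounding, to shrink the distance by a factor $\varepsilon$. If $\rho>1$, the model grows exponentially from almost every starting point. In general the fixed point depends on the schedule, and we do not compare fixed points. All our quadratic examples have $b_i=0$, so every convergent schedule tends to the true minimizer $0$.

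We use the following standard facts about positive definite matrices \cite[Ch.~V]{bhatia}. The map $X\mapsto X^s$ is concave in the order $\preceq$ for $0<s\le1$. If $X\preceq Y$, then $\ln X\preceq\ln Y$ and $Y^{-1}\preceq X^{-1}$.

\begin{lemma}[Elementary comparisons]\label{lem:easy}
The rate $r(\kappa)$ is nondecreasing in $\kappa$. Moreover,
\[
r(\kappa_1)\le r(\kappa_1,\kappa_2),\qquad r(\kappa_1,2)\le r(2\kappa_1).
\]
\end{lemma}
\begin{proof}
Take $X_j\succeq0$, probability weights $\pi_j$, a unit vector $v$ and $s\ge1$. The scalar Jensen inequality gives
\[
\Big(\sum_j\pi_jv\T X_jv\Big)^s\le\sum_j\pi_jv\T X_j^sv .
\]
Maximizing over $v$ proves the first two claims. For the last one,
\[
\sum_{i\in\mathcal C^\ell}p_iA_i^{2\kappa_1}-M_\ell^2=\sum_{i\in\mathcal C^\ell}p_i(A_i^{\kappa_1}-M_\ell)^2\succeq0.\qedhere
\]
\end{proof}

In particular, if FAVG converges with some period, it converges with every shorter one. Taking period $1$ shows that $F$ is then strongly convex.

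\subsection{Convergence}
Convergence of FAVG bounds only the average of the matrices $S_\ell$. A single $S_\ell$ can have norm close to $L$. The next lemma shows that a certain increasing function of these matrices still has average at most $I$.

\begin{lemma}[Averaging over $L$ edges]\label{lem:key}
Let $0<\theta\le\theta_L$. Then $\theta\le\frac12$ and $\theta\ln L<1$. If $S_1,\dots,S_L\succ0$ and $\frac1L\sum_\ell S_\ell\preceq I$, then
\[
\frac1L\sum_{\ell=1}^L(I-\theta\ln S_\ell)^{-1}\preceq I .
\]
\end{lemma}
\begin{proof}
\emph{Step 1: a two-point inequality.} Let
\[
\Lambda(x)=\int_0^1x^s\,ds=\frac{x-1}{\ln x},
\]
so that $\Lambda(0)=0$ and $\Lambda(1)=1$. The derivative $\Lambda'(x)=\int_0^1sx^{s-1}ds$ is convex and decreasing, and $\Lambda'(1)=\frac12$. By \eqref{eq:theta}, $\theta_L$ is the mean of $\Lambda'$ over $[1,L-1]$, read as $\Lambda'(1)$ if $L=2$. Hence $\theta_L\le\frac12$.

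The mean of a convex function over an interval does not decrease when the interval is widened about its midpoint. Therefore
\begin{equation}\label{eq:mean}
\Lambda(L-y)-\Lambda(y)\ge\theta(L-2y),\qquad0\le y\le1 .
\end{equation}
Taking $y=0$ gives $\theta\ln L\le1-1/L$. Thus
\[
f(x)=\frac1{1-\theta\ln x}
\]
is positive and strictly increasing on $(0,L]$, with $f(1)=1$. By the facts above, it preserves the order of matrices with spectrum in $(0,L]$.

For $x\ne1$ we have
\[
\frac{x-1}{f(x)-1}=\frac{\Lambda(x)}{\theta}-(x-1),
\]
and this quantity is positive. Let $0<y<1$ and $x=L-y$. By \eqref{eq:mean}, the quantity is at least as large at $x$ as at $y$. Rearranging,
\begin{equation}\label{eq:two}
\frac{1-y}{x-y}\,f(x)+\frac{x-1}{x-y}\,f(y)\le1 .
\end{equation}

\emph{Step 2: agreement and disagreement.} Let $\mathcal S=\diag(S_1,\dots,S_L)$ act on $(\R^d)^L$. Let $U$ be the subspace of vectors whose $L$ components are equal. The hypothesis says that $z\T\mathcal Sz\le\|z\|^2$ for $z\in U$.

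A vector $z\in U^\perp$ satisfies $z_\ell=-\sum_{j\ne\ell}z_j$. As in the proof of Samuelson's inequality \cite{samuelson}, Cauchy--Schwarz gives
\[
z_\ell\T S_\ell z_\ell\le(L-1)\sum_{j\ne\ell}z_j\T S_\ell z_j ,
\]
which is equivalent to
\[
z_\ell\T S_\ell z_\ell\le\frac{L-1}{L}\sum_{j=1}^Lz_j\T S_\ell z_j .
\]
Summing over $\ell$ yields $z\T\mathcal Sz\le(L-1)\|z\|^2$ for $z\in U^\perp$. Let $C$ be the off-diagonal block of $\mathcal S$ with respect to $U\oplus U^\perp$. We have shown that
\[
0\prec\mathcal S\preceq\mathcal T:=\begin{pmatrix}I&C\\C\T&(L-1)I\end{pmatrix}.
\]

\emph{Step 3: reduction to two points.} A singular value decomposition of $C$ splits $\mathcal T$ orthogonally into $d$ blocks
\[
T_\sigma=\begin{pmatrix}1&\sigma\\\sigma&L-1\end{pmatrix}
\]
and a remainder equal to $(L-1)I$. The first basis vectors of the $d$ blocks form an orthonormal basis of $U$. Each block is positive definite with trace $L$, so the spectrum of $\mathcal T$ lies in $(0,L)$.

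If $\sigma=0$, then $f(T_\sigma)_{11}=1$. Otherwise the eigenvalues of $T_\sigma$ are some $y\in(0,1)$ and $x=L-y$. The spectral weights of the first basis vector have mean $(T_\sigma)_{11}=1$, so they are the two weights in \eqref{eq:two}. Hence $f(T_\sigma)_{11}\le1$.

It follows that the $U$-block of $f(\mathcal T)$ is at most $I$. Since $f(\mathcal S)\preceq f(\mathcal T)$, the same holds for the $U$-block of $f(\mathcal S)$, which is $\frac1L\sum_\ell f(S_\ell)$.
\end{proof}

\begin{theorem}[Safe cloud periods]\label{thm:safe}
For every quadratic problem of Section~II and every $\eta\le1/\beta$,
\[
\kappa_1\kappa_2\le\theta_L\kappa\quad\Longrightarrow\quad r(\kappa_1,\kappa_2)\le r(\kappa).
\]
In particular, if FAVG converges with period $\kappa$, then so does every such HierFAVG schedule with the same step size.
\end{theorem}
\begin{proof}
We prove the inequality for arbitrary matrices $A_i\succeq0$. Both rates are continuous and homogeneous of degree one in the family $(A_i)$. We may therefore assume that all $A_i\succ0$ and that $r(\kappa)=1$, so $\frac1L\sum_\ell S_\ell\preceq I$.

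Put $\theta=\kappa_1\kappa_2/\kappa$. Since $\kappa_1/\kappa\le\frac12$, concavity gives $M_\ell\preceq S_\ell^{\kappa_1/\kappa}$. Taking logarithms and using $S_\ell\preceq LI$,
\[
G_\ell:=\kappa_2\ln M_\ell\preceq\theta\ln S_\ell\prec I .
\]
Because $e^x\le1/(1-x)$ for $x<1$,
\[
M_\ell^{\kappa_2}=e^{G_\ell}\preceq(I-G_\ell)^{-1}\preceq(I-\theta\ln S_\ell)^{-1}.
\]
Averaging over $\ell$ and applying Lemma~\ref{lem:key} gives $P(\kappa_1,\kappa_2)\preceq I$.
\end{proof}

Lemma~\ref{lem:easy} and Theorem~\ref{thm:safe} together give \eqref{eq:sandwich}. The threshold does not involve the dimension, the number of clients, the condition number or any measure of heterogeneity.

\begin{remark}\label{rem:cost}
Suppose that FAVG converges with period $\kappa$. For any $\kappa_2\le\theta_L\kappa$, the choice $\kappa_1=\lfloor\theta_L\kappa/\kappa_2\rfloor$ gives
\[
B(\kappa_1,\kappa_2)\le\frac{\kappa}{\kappa_1\kappa_2}B(\kappa,1)\le\frac{1+1/\kappa_1}{\theta_L}B(\kappa,1).
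\]
Here $1/\theta_L\sim\ln L$ as $L\to\infty$.
\end{remark}

\begin{remark}\label{rem:scope}
If $C^2$ client losses share a stationary point, then $P$, formed from their Hessians there, is the Jacobian of one cloud round. Theorem~\ref{thm:safe} then compares the linearized rates at that point.

No such theorem holds for general smooth losses. Let $g$ be even and $C^1$, with $g''=\mu\in(0,1)$ for $|w|<\frac12$ and $g''=1$ for $|w|>\frac12$. Give each edge two equally weighted clients $g(w)\pm w$, and take $\eta=1$ and a starting point in $(-\frac12,\frac12)$. Each client reaches its own minimizer in two steps, so FAVG with any $\kappa\ge2$ reaches $0$ in one round. HierFAVG with $\kappa_1=1$ contracts only by $1-\mu$ per step.
\end{remark}

\subsection{Divergence}
We describe examples through the matrices $Y_i=A_i^\kappa$. The next lemma turns any such description into an edge-IID problem. It adds to each edge a light client that equalizes the edge losses but has little effect on the iteration.

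\begin{lemma}[Edge-IID realization]\label{lem:iid}
Given matrices $Y_i\succeq0$ and rational weights $p_i$, let
\[
Q(t,q)=\frac1L\sum_{\ell=1}^L\Big(\sum_{i\in\mathcal C^\ell}p_iY_i^{\,t}\Big)^q .
\]
Fix $\varepsilon\in(0,1)$ and finitely many pairs $(t,q)$, with $t>0$ rational and $q$ a positive integer. For every sufficiently large integer $\kappa$ such that all the $t\kappa$ are integers, there is a problem with $L$ edges in the same dimension such that:
\begin{enumerate}
\item $\eta=1$, $\beta\le\varepsilon$, all $b_i=0$, and all clients have equal weight;
\item $F^1=\dots=F^L=\frac\mu2\|w\|^2$ for some $\mu>0$;
\item $\|P(t\kappa,q)-Q(t,q)\|\le\varepsilon$ for each given pair.
\end{enumerate}
\end{lemma}
\begin{proof}
By continuity we may assume $Y_i\succ0$. Set $H_i=I-Y_i^{1/\kappa}$, so that $\|H_i\|=O(1/\kappa)$ and $A_i^{t\kappa}=Y_i^{\,t}$. Let $\xi=1/\lceil\kappa^{1/3}\rceil$. In edge $\ell$, multiply the weights by $1-\xi$ and add a client of weight $\xi$ with Hessian
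\[
\xi I-\frac{1-\xi}{\xi}\sum_{i\in\mathcal C^\ell}p_iH_i=\xi I+O(\xi^2).
\]
Every edge loss now has Hessian $\xi^2I$. For large $\kappa$, all Hessians have norm at most $\varepsilon$, and each new client has $0\preceq A\preceq I$. The edge matrix for $\kappa_1=t\kappa$ is therefore $\sum_{i\in\mathcal C^\ell}p_iY_i^{\,t}+O(\xi)$, which gives the third claim. All weights are rational, so duplicating clients makes them equal.
\end{proof}

We also need a way to spread one planar edge over $L$ edges. In $\R^L$, fix a unit vector $v$. Let the unit vectors $n_1,\dots,n_L$ be the vertices of a regular simplex in $v^\perp$, so that
\[
\sum_\ell n_\ell=0,\qquad\frac1L\sum_\ell n_\ell n_\ell\T=\frac{I-vv\T}{L-1}.
\]
Let $E_\ell$ be the matrix with columns $v$ and $n_\ell$. The \emph{lift} of a $2\times2$ matrix $T\succeq0$ to edge $\ell$ is $E_\ell TE_\ell\T$. Lifting commutes with averages and with positive powers, and
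\begin{equation}\label{eq:lift}
\frac1L\sum_\ell E_\ell TE_\ell\T=T_{11}vv\T+\frac{T_{22}}{L-1}(I-vv\T).
\end{equation}

\begin{theorem}[The threshold is exact]\label{thm:sharp}
Let $L\ge2$ and let $\theta>\theta_L$ be rational. There are positive integers with $\kappa_1\kappa_2=\theta\kappa$, and a quadratic problem in $\R^L$ with a step size $\eta\le1/\beta$, such that
\[
r(\kappa)<1<r(\kappa_1,\kappa_2).
\]
In this problem all $b_i=0$, all clients have equal weight, and every edge loss equals $\frac\mu2\|w\|^2$ for the same $\mu>0$.
\end{theorem}
\begin{proof}
\emph{Step 1: a planar configuration.} We find a symmetric $2\times2$ matrix $G$ and a unit vector $u$ such that
\begin{equation}\label{eq:want}
(e^G)_{11}<1,\quad(e^G)_{22}<L-1,\quad u_1^2\,e^{\theta u\T Gu}>1 .
\end{equation}
For $h\ne0$, put $\omega=(e^h-1-h)/h^2>0$. Then $1+h\omega=(e^h-1)/h>0$, and
\[
\frac{\omega}{1+h\omega}=\frac1h-\frac1{e^h-1}\longrightarrow\theta_L
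\]
as $h\uparrow\ln(L-1)$, including the case $L=2$. Fix a nonzero $h<\ln(L-1)$ for which this ratio is below $\theta$. Then $\theta(\omega+h\omega^2)>\omega^2$, so we can fix $c>\omega$ with
\[
\gamma:=\theta(2\omega-c+h\omega^2)-\omega^2>0 .
\]
Take
\[
G=\begin{pmatrix}-cs^2&s\\s&h\end{pmatrix},\qquad u=\begin{pmatrix}\cos\omega s\\\sin\omega s\end{pmatrix}.
\]
For $k\ge2$ we have $(G^k)_{11}=s^2h^{k-2}+O(s^4)$, and $\sum_{k\ge2}h^{k-2}/k!=\omega$. Hence, as $s\to0$,
\begin{align*}
(e^G)_{11}&=1-(c-\omega)s^2+O(s^4),\\
(e^G)_{22}&=e^h+O(s^2),\\
\ln u_1^2+\theta u\T Gu&=\gamma s^2+O(s^4).
\end{align*}
Any sufficiently small $s>0$ gives \eqref{eq:want}.

\emph{Step 2: the clients.} Give each edge the lifts of $Y=e^G$ with weight $1-\alpha$ and of $Y=uu\T$ with weight $\alpha$. By \eqref{eq:lift} and \eqref{eq:want}, we can fix a small rational $\alpha>0$ such that
\[
\|Q(1,1)\|<1,\qquad u_1^2\,e^{(1-\alpha)\theta u\T Gu}>1 .
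\]

For $t=\theta/q$, the planar edge matrix is
\begin{align*}
M&=(1-\alpha)e^{\theta G/q}+\alpha uu\T\\
&=(1-\alpha)I+\alpha uu\T+\frac{(1-\alpha)\theta}{q}G+O(q^{-2}).
\end{align*}
Its limit as $q\to\infty$ has the simple eigenvalues $1$ and $1-\alpha$, and $u$ is the top eigenvector. By first-order perturbation, the top eigenvalue of $M$ is $1+(1-\alpha)\theta\,u\T Gu/q+O(q^{-2})$, and its eigenprojection tends to $uu\T$. Therefore
\[
M^q\longrightarrow e^{(1-\alpha)\theta u\T Gu}\,uu\T .
\]
Fix $q$ with $(M^q)_{11}>1$. By \eqref{eq:lift}, $\|Q(\theta/q,q)\|>1$. Now apply Lemma~\ref{lem:iid}, with $\varepsilon$ small, to the pairs $(1,1)$ and $(\theta/q,q)$. Set $\kappa_1=\theta\kappa/q$ and $\kappa_2=q$.
\end{proof}

\begin{remark}
The proof shows how the instability arises. A small minority of clients project the model onto $u$. Under FAVG their influence is limited by their weight $\alpha$. Under HierFAVG it is applied in every edge round, so the whole edge is held near the line through $u$. Along that line the majority has negative curvature. The cloud average cancels the components $n_\ell$, but it keeps the growth along the shared direction $v$.
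\end{remark}

\begin{remark}
The analysis in \cite{liu} assumes Lipschitz losses and finite gradient divergences. To meet these assumptions, replace each $F_i$ in Theorem~\ref{thm:sharp} by $F_i(w)/(1+\|w\|^2)$. The gradients and Hessians are then bounded by an absolute constant times $\beta$, and Lemma~\ref{lem:iid} makes $\beta$ arbitrarily small. We still have $\Delta=0$, and the origin is the only stationary point of the global loss. The Hessians there are unchanged. So the minimizer is locally attracting for FAVG and unstable for HierFAVG. This is compatible with the bounds in \cite{liu,wang}, which allow a nonzero error at a fixed step size.
\end{remark}

\begin{remark}
At equal cloud periods, divergence already occurs with four clients, $(\kappa_1,\kappa_2)=(1,3)$ and arbitrarily small $\eta\beta$. It thus occurs within the step size range of \cite{wang}. Take $L=2$ and lift two equally weighted clients $A=M\pm Z$, where
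\[
M=\begin{pmatrix}1&\varepsilon\\\varepsilon&1-\varepsilon\end{pmatrix},\quad Z=\zeta zz\T,\quad z=\begin{pmatrix}-\varepsilon/2\\1\end{pmatrix},
\]
and $0<\zeta\ll\varepsilon\ll1$. The average of their cubes is $S=M^3+MZ^2+ZMZ+Z^2M$, so
\[
S_{11}-(M^3)_{11}=\tfrac14\zeta^2\varepsilon^2\big(z\T Mz-2\|z\|^2\big)<0 .
\]
Also $(M^3)_{22}<(M^3)_{11}$, so $S_{22}<(M^3)_{11}$ for small $\zeta$. By \eqref{eq:lift}, $r(3)<r(1,3)$. Multiplying all $A_i$ by a suitable factor $1+O(\varepsilon)$ gives $r(3)<1<r(1,3)$ with $\eta\beta=O(\varepsilon)$.
\end{remark}

\subsection{Effects of the Key Parameters}
Theorem~\ref{thm:sharp} uses one step size and one large value of $\kappa_2$. The next theorem gives a single problem on which a logarithmic loss holds for all step sizes and all schedules with $\kappa_2\ge3$. This problem is not edge-IID. It cannot be, since on an edge-IID problem the choice $\kappa_1=1$ is centralized gradient descent.

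\begin{theorem}[Cloud rounds after tuning]\label{thm:tuned}
Fix an integer $m\ge3$. For every large $L$, there is a quadratic problem in $\R^2$ with $\beta=1$ and all $b_i=0$ that has the following property. FAVG with $\eta=1$ and a suitable period has a finite cloud cost $B_0$, while
\[
B(\kappa_1,\kappa_2)\ge\Big(\big(1-\sqrt{2/m}\big)^2-o(1)\Big)B_0\ln L
\]
as $L\to\infty$, uniformly over $0<\eta\le1$, $\kappa_1\ge1$ and $\kappa_2\ge m$.
\end{theorem}
\begin{proof}
Put $\alpha=\sqrt{2/m}$, $a=1/\ln L$, and
\[
c=(1-a)(1-\alpha)^2,\qquad\mu=2ca^2/L .
\]
Let $u_\pm=(\pm\sqrt a,\sqrt{1-a})\T$. There are two special edges, one for each sign. Each has a client of weight $1-\alpha$ with Hessian $\diag(0,-a)$ and a client of weight $\alpha$ with Hessian $u_\pm u_\pm\T$. In the other $L-2$ edges, all clients have Hessian $\diag(\mu,1)$. The special edges are mirror images, so $P$ is always diagonal.

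\emph{FAVG.} Take $\eta=1$ and $\kappa=\lfloor a^{-1}\ln(L/8)\rfloor$. Then $P_{22}\le\frac2L(1+a)^\kappa\le\frac14$. Since $\mu\kappa\sim2c/L$,
\[
P_{11}\le\frac2L+\frac{L-2}{L}(1-\mu)^\kappa=1-(1-o(1))\frac{2c}{L}.
\]
Hence $B_0\le(1+o(1))L/(2c)$.

\emph{HierFAVG.} Write $q=\kappa_2$, $\tau=\eta\kappa_1$ and $t=q\tau$. With $u=u_\pm$, the matrix of a special edge is $M=I+\diag(0,x)-suu\T$, where
\begin{align*}
x&=(1-\alpha)\big((1+\eta a)^{\kappa_1}-1\big)\ge(1-\alpha)a\tau,\\
s&=\alpha\big(1-(1-\eta)^{\kappa_1}\big)\ge\frac{\alpha\tau}{1+\tau}.
\end{align*}
The polynomial $\psi(\lambda)=\sum_{j=0}^{q-2}(q-1-j)\lambda^j$ is convex and nondecreasing on $[0,\infty)$. It satisfies
\begin{equation}\label{eq:psi}
\lambda^q=1+q(\lambda-1)+(\lambda-1)^2\psi(\lambda).
\end{equation}
Evaluating \eqref{eq:psi} and its derivative at $\lambda=1-s>0$ gives
\[
s^2\psi(1-s)\ge qs-1,\qquad s^2\psi'(1-s)\ge q-2/s .
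\]

The first column of $M-I$ is $\mp s\sqrt a\,u$, and $u\T Mu=1-s+(1-a)x$. We apply \eqref{eq:psi} to $M\succeq0$ and bound $\psi$ below by its tangent at $1-s$:
\begin{align*}
(M^q)_{11}&=1-qsa+s^2a\,u\T\psi(M)u\\
&\ge1-a+a(1-a)\,x\,s^2\psi'(1-s)\\
&\ge1-a+a^2(1-a)(1-\alpha)\,\tau(q-2/s).
\end{align*}
In the last step we first lowered $x$, using $\psi'\ge0$, and then bounded $\psi'$. Since $q\ge m=2/\alpha^2$,
\[
\tau(q-2/s)\ge t-\frac{2(1+\tau)}{\alpha}\ge(1-\alpha)t-\frac2\alpha .
\]
Thus $(M^q)_{11}\ge1-a-2a^2/\alpha+ca^2t$.

For each of the other edges, the corresponding entry is $(1-\eta\mu)^{\kappa_1q}\ge1-\mu t$. By the choice of $\mu$, the terms in $t$ have a nonnegative average over the $L$ edges. So
\[
\rho(\kappa_1,\kappa_2)\ge P_{11}\ge1-\frac{2a}{L}\Big(1+\frac{2a}{\alpha}\Big).
\]
This gives $B(\kappa_1,\kappa_2)\ge(1-o(1))L/(2a)$. Comparing with the bound on $B_0$ proves the theorem.
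\end{proof}

Theorem~\ref{thm:tuned} matches Remark~\ref{rem:cost} up to a constant factor for every fixed $\kappa_2\ge3$, and the leading constants agree in the limit $m\to\infty$.

We now return to the first guideline of \cite{liu}, in which the cloud period is fixed and $\kappa_2$ varies. By Lemma~\ref{lem:easy}, convergence at $\kappa_2=1$ implies convergence at $\kappa_2=2$. When $L$ is unrestricted, this is the only constraint.

\begin{theorem}[All stability patterns]\label{thm:patterns}
Let $n\ge2$ and $\mathcal K\subseteq\{1,\dots,n\}$. The following are equivalent.
\begin{enumerate}
\item For some $L$, there are a quadratic problem, a step size $\eta\le1/\beta$ and a cloud period $\kappa$ divisible by $n!$ such that the schedule $(\kappa/q,q)$ converges for all $q\in\mathcal K$ and diverges for all other $q\le n$.
\item If $1\in\mathcal K$, then $2\in\mathcal K$.
\end{enumerate}
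When they hold, the problem can be taken to be edge-IID and two-dimensional.
\end{theorem}
\begin{proof}
The first statement implies the second by Lemma~\ref{lem:easy}. Assume the second. Then $\{1,2\}\setminus\mathcal K=\{1,\dots,k\}$ for some $k\in\{0,1,2\}$. Define
\[
\phi(z)=\zeta z\prod_{q\in\mathcal K}\big(z-2^{-1/q}\big)=\sum_{j=1}^Jc_jz^j,
\]
with $\zeta>0$ so small that all $|c_j|\le\frac12$. Choose unit vectors $u_j\in\R^2$ whose two coordinates have product $c_j$. Let $R=2^{k-1/2}L$.

The first edge has one client of weight $\frac12$ with $Y=\diag(1,R)$, and $J$ clients of weight $\frac1{2J}$ with $Y=2^{-j}u_ju_j\T$. The second edge is its mirror image in the first axis. All clients of the other edges have $Y=\diag(1,0)$.

For $t=1/q$, the matrix $M$ of the first edge satisfies
\[
0<M_{11}<1,\quad M_{12}=\frac{\phi(2^{-1/q})}{2J},\quad M_{22}\sim\frac{R^{1/q}}2
\]
as $L\to\infty$. The entries $M_{11}$ and $M_{12}$ do not depend on $L$. By symmetry, $Q=Q(1/q,q)$ is diagonal, with
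\begin{align*}
Q_{11}&=1+\tfrac2L\big((M^q)_{11}-1\big),\\
Q_{22}&=\tfrac2L(M^q)_{22}\longrightarrow2^{k+1/2-q}.
\end{align*}
For large $L$, each $q\le n$ falls into one of three cases.
\begin{itemize}
\item If $q\in\mathcal K$, then $M$ is diagonal and $q>k$. Both entries of $Q$ are below $1$.
\item If $q\notin\mathcal K$ and $q\le2$, then $q\le k$, so $Q_{22}>1$.
\item If $q\notin\mathcal K$ and $q\ge3$, then $M_{12}\ne0$. Every term in the expansion of $(M^q)_{11}$ contains an even power of $M_{12}$ and is nonnegative. So $(M^q)_{11}\ge M_{12}^2M_{22}^{q-2}\to\infty$, and $Q_{11}>1$.
\end{itemize}
Fix such an $L$ and apply Lemma~\ref{lem:iid} to the pairs $(1/q,q)$ for $q\le n$.
\end{proof}

\begin{remark}
For a quadratic problem on which FAVG converges with period $\kappa$, the results give three guidelines.
\begin{enumerate}
\item Splitting the period into two equal edge rounds is always safe.
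\item With more edge rounds, a cloud period of at most $\theta_L\kappa$ is safe. No larger fraction is safe for all schedules, even with edge-IID data.
\item At the original cloud period, convergence for other values of $\kappa_2$ does not by itself certify a given $\kappa_2\ge3$.
\end{enumerate}
\end{remark}

\section{Numerical Example}
The proofs above send several parameters to limits. In this section, we give an explicit problem of moderate size on which edge aggregation causes divergence.

\subsection{Settings}
We use the system size of \cite{liu}, namely $5$ edges with $10$ equally weighted clients each, and the four schedules with $\kappa_1\kappa_2=60$ tabulated there for MNIST. Let $\eta=\beta=1$, $b_i=0$, and
\[
g_1=\frac{(1,3)\T}{\sqrt{10}},\quad g_2=\frac{(3,-1)\T}{\sqrt{10}},\quad u=\frac{g_1+g_2}{\sqrt2}.
\]
In each edge, eight clients have $A^{60}=5g_1g_1\T+\frac12g_2g_2\T$ and two have $A=uu\T$. These matrices are lifted to $\R^5$ as in \eqref{eq:lift}, and $H_i=I-A_i$. This problem is not edge-IID.

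In the basis $(g_1,g_2)$, the planar edge matrix is
\[
M=\frac1{10}\begin{pmatrix}8\cdot5^{1/\kappa_2}+1&1\\1&8\cdot2^{-1/\kappa_2}+1\end{pmatrix}.
\]
By \eqref{eq:lift}, the eigenvalues of $P$ on $v$ and on $v^\perp$ are
\begin{align*}
\lambda_v&=\tfrac1{10}(1,3)\,M^{\kappa_2}(1,3)\T,\\
\lambda_\perp&=\tfrac1{40}(3,-1)\,M^{\kappa_2}(3,-1)\T .
\end{align*}

\subsection{Results}
Table~\ref{tab} evaluates these formulas. The cloud-based system reduces the error by $8\%$ per round, and by Lemma~\ref{lem:easy} it converges with every period up to $60$. With ten edge rounds per cloud round, the error along $v$ grows by $2.7\%$ per round. Since $60\,\theta_5\approx23.3$, Theorem~\ref{thm:safe} guarantees convergence for every schedule with $\kappa_1\kappa_2\le23$.

\begin{table}[t]
\centering
\caption{Eigenvalues of one cloud round, to three decimals.}
\label{tab}
\begin{tabular}{|c|c|c|c|}
\hline
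$(\kappa_1,\kappa_2)$&$\lambda_v$&$\lambda_\perp$&Outcome\\\hline
$(60,1)$&0.920&0.920&converges\\\hline
$(30,2)$&0.919&0.778&converges\\\hline
$(15,4)$&0.945&0.591&converges\\\hline
$(6,10)$&\textbf{1.027}&0.322&\textbf{diverges}\\\hline
\end{tabular}
\end{table}

\section{Conclusions}
For quadratic losses and $L$ equally weighted edges, we found the largest fraction $\theta_L$ of a convergent FAVG period that is a safe cloud period for every HierFAVG schedule. Edge-IID data do not increase it. One midway edge aggregation never worsens the rate, while three or more edge rounds can multiply the number of cloud rounds by order $\log L$. The exact threshold for a fixed $\kappa_2\ge3$ remains open, as does its analogue for deeper hierarchies.

\end{document}
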